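# Overlap-free Feasible Integer Solution Pre-computation with Near-optimal Tree Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Malyuta, Açıkmeşe, Cacan and Bayard store feasible integer solutions of a multiparametric mixed-integer convex program in a tree of simplices. Their convergence theorem needs a positive overlap $\kappa$ between feasible parameter sets, and their bounds diverge as $\kappa\to0$. We give an algorithm that converges whenever a finite simplicial solution exists, with bounds that do not involve $\kappa$. If $k$ integer solutions suffice and the parameter dimension $p$ is fixed, the tree has $k^{O(p\log^6(p+1))}$ leaves, up to a constant factor per initial simplex. It is queried in time polynomial in $p$ and $\log k$. Some programs require $\Omega(k^p)$ simplices, so the exponent is optimal up to a polylogarithmic factor. The main tool is a theorem on covering a simplex by few simplices that avoid most of a given family of affine subspaces.

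## I. Introduction

Hybrid model predictive control solves a mixed-integer program at every sampling instant [3]. A feasible integer solution, looked up from the current state, reduces this task to a convex program. Building on simplicial methods for convex problems [4], Malyuta et al. [1] pre-compute such a lookup tree by longest-edge bisection. Their main theorem gives finite termination when the overlap $\kappa$ is positive. They bound the depth by $O(p^2\log\kappa^{-1})$ and the leaf count by $\kappa^{-O(p^2)}$. The sequel [2] treats suboptimal solutions under a similar assumption.

Zero overlap arises naturally when modes meet along a switching surface. For example, bisection of $[0,1]$ never terminates if the feasible sets are $[0,1/3]$ and $[1/3,1]$. We therefore ask how small a quickly searchable tree can be in terms of the number $k$ of feasible sets alone, however curved or complicated these sets are.

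Several results show that finitely many convex sets have some polyhedral structure. They concern reverse convex programs [7], complements of unions of convex sets [8], and covers of a polytope by at most three convex sets [5]. They do not address searching. Generic point location among $M$ hyperplanes uses $O(M^p)$ cells [9]. Applied to the $O(k^p)$ simplices obtained at the end of Section V, it gives an exponent of $p^2$.

Our first contribution is a convergence theorem without overlap in which this exponent is $O(p\log^6(p+1))$, against a lower bound of $p$. The second is the geometric result behind it. For $M$ affine subspaces of codimension $c$, projection reduces the problem of avoiding them to a hyperplane arrangement with $O(M^{p-c+1})$ convex cells. Polynomial partitioning [10] has exponent $p/c$, but its cells are not convex. We obtain simplices with exponent $O((p/c)\log^5(p+1))$. Unlike in [1], sibling simplices in our tree may overlap. This does not affect the correctness of a query.

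Several ingredients are borrowed. Choosing a point in each intersection of a convex cover and interpolating is standard in proofs of the nerve theorem [6]. Radial isotropic position [11] was used for point location in [12], [13]. Lemma 3 adapts the matrix multiplicative weights analysis of [14], [15].

Section II states the problem. Section III develops the algorithm and Section IV proves its convergence and complexity. Section V gives the lower bound, and Sections VI and VII discuss open questions and conclude.

## II. Problem Formulation

We consider the program of [1],

$$
\min_{x,\delta}\ f(\theta,x,\delta)\quad\text{s.t.}\quad g(\theta,x,\delta)=0,\quad h(\theta,x,\delta)\in\mathcal K,\quad \delta\in\{0,1\}^m. \tag{P$_\theta$}
$$

Here $\theta\in\mathbb R^p$ is the parameter, $\mathcal K$ is a convex cone, and $g,h$ are affine in $(\theta,x)$ for each *commutation* $\delta$. The set $\Theta^*_\delta$ of parameters at which $\delta$ is feasible is a projection of a convex set, and hence convex. Put $\Theta^*=\bigcup_\delta\Theta^*_\delta$.

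We are given a full-dimensional polytope $\Theta$, triangulated into $\eta_{\mathrm o}$ simplices, and a set $\Delta$ of $k\ge1$ commutations. One may always take $\Delta=\{0,1\}^m$. Cells are closed $p$-simplices, a *flat* is an affine subspace, and $d=p+1$. Logarithms are natural. In Sections III and IV, all constants in $O(\cdot)$ are absolute.

**Definition 1.** A *feasible cover* is a finite family of simplices with union $\Theta$, each contained in $\Theta^*_\delta$ for an assigned $\delta\in\Delta$.

A feasible cover defines a feasible commutation map: return the commutation of any simplex that contains $\theta$.

**Assumption 1.** There are closed, possibly empty, sets $A_\delta\subseteq\Theta^*_\delta$, $\delta\in\Delta$, whose union is $\Theta$.

This assumption is necessary for a feasible cover to exist, since $A_\delta$ can be taken as the union of the simplices assigned to $\delta$. If $\Theta\subseteq\Theta^*$ and $\Delta=\{0,1\}^m$, it holds in both of the following cases.

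- The sets $\Theta^*_\delta\cap\Theta$ are closed.
- The overlap is positive. This means that, for some $\kappa>0$, the part of $\Theta$ within distance $\kappa$ of any of its points lies in a single $\Theta^*_\delta$. Any sufficiently fine triangulation is then a feasible cover.

## III. Feasible Commutation Map Computation

The algorithm attaches to a simplex a combinatorial certificate, whose *order* is between $1$ and $p+1$. Order one means that a single commutation suffices. Section III-A shows that the order is halved on subsimplices that avoid certain flats. Section III-B shows how to avoid flats economically.

### A. Certificates

Let $R$ be a simplex with vertices $v_0,\dots,v_p$. We use the elements of $\Delta$ and of $J=\{0,\dots,p\}$ as distinct *labels*. Put $C_\delta=\Theta^*_\delta\cap R$, and let $C_j$ be the facet opposite $v_j$. For a set $U$ of labels, put $C_U=R\cap\bigcap_{i\in U}C_i$. Note that $C_J=\emptyset$.

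**Definition 2.** A *certificate* for $R$ is a family $Z$ of $(p+1)$-element label sets $U$ with $C_U\ne\emptyset$, such that a $p$-element label set lies in an odd number of members exactly when it is a subset of $J$. Its *order* is $\max_{U\in Z}|U\cap\Delta|$.

For a nonempty face $G$ of $R$, put $J(G)=\{j:v_j\notin G\}$, so that $C_{J(G)}=G$. Every member of $Z$ has the form $S\cup J(G)$, with $S\subseteq\Delta$ and $|S|=\dim G+1$. Let $z(S,G)\in\{0,1\}$ indicate membership. Modulo 2, the parity condition reads

$$
\sum_{\delta\in\Delta} z(\{\delta\},v)=1\quad\text{for each vertex }v, \tag{1}
$$

$$
\sum_{\delta\in\Delta\setminus S}z(S\cup\{\delta\},G)=\sum_{H\text{ facet of }G}z(S,H)\quad\text{when }|S|=\dim G\ge1. \tag{2}
$$

Testing $C_U\neq\emptyset$ is a convex feasibility problem. A certificate of order at most $s$ can therefore be found, or ruled out, by such tests followed by Gaussian elimination modulo 2.

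**Lemma 1.** (a) Under Assumption 1, every simplex $R\subseteq\Theta$ has a certificate. (b) A certificate of order one yields a $\delta\in\Delta$ with $R\subseteq\Theta^*_\delta$.

*Proof.* (a) If $G\cap\bigcap_{\delta\in S}A_\delta$ is empty, then by compactness no sufficiently small subset of $G$ meets every $A_\delta$, $\delta\in S$. Triangulate $R$ finely enough that this applies to all such pairs $(S,G)$. Label each vertex of the triangulation by some $\delta$ whose set $A_\delta$ contains it.

Let $z(S,G)$ be the parity of the number of $(\dim G)$-simplices in $G$ with label set $S$. By the choice of mesh, $z(S,G)=1$ implies $C_{S\cup J(G)}\ne\emptyset$. Equation (1) is immediate.

Equation (2) is Sperner's double count. A top-dimensional simplex in $G$ has one facet labelled $S$ if its label set is $S\cup\{\delta\}$ with $\delta\notin S$. Otherwise it has zero or two. A facet labelled $S$ is counted once if it lies in the boundary of $G$, and twice otherwise.

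(b) By (1), $z(\{\delta\},v_0)=1$ for some $\delta$. Applying (2) to the edges gives $z(\{\delta\},v_j)=1$ for every $j$. The convex set $\Theta^*_\delta$ thus contains all vertices of $R$. ∎

Given a certificate $Z$, choose a point $w_U\in C_U$ for every subset $U$ of a member of $Z$. For $U=J(G)$, including $U=\emptyset$, choose the barycenter of $G$. A *flag from $U$* is a sequence $U=U_0\subset\dots\subset U_t\in Z$ that adds one label at each step. It defines a possibly degenerate affine simplex $[w_{U_0},\dots,w_{U_t}]$, which lies in $C_U$ by convexity.

For $1\le c\le p$, let $\mathcal F_c(Z)$ consist of the affine hulls of these simplices over all flags with $|U_0|=c+1$. Each is spanned by $p-c+1$ points and so has codimension at least $c$. If $Z$ has order at most $s$, then $|Z|\le 2^dk^s$, and hence

$$
|\mathcal F_c(Z)|\le d!\,|Z|\le(2d)^dk^s. \tag{3}
$$

**Lemma 2.** If the interior of a simplex $Q\subseteq R$ misses every flat of $\mathcal F_c(Z)$, then $Q$ has a certificate of order at most $c$.

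*Proof.* Let $D_U$ be the formal sum, modulo 2, of the simplices of all flags from $U$. It is zero if there are none. For $|U|\le p$,

$$
\partial D_U=\sum_{i\notin U}D_{U\cup\{i\}}+B_U. \tag{4}
$$

Indeed, deleting the first set of a flag produces the sum on the right. Deletions of an intermediate set cancel in pairs. By Definition 2, deleting the last set leaves only the sequences that end in a $p$-element subset of $J$, and $B_U$ denotes their sum. Thus $B_U=0$ if $U$ contains a commutation, while $B_\emptyset$ is the barycentric subdivision of $R$.

Shrink $Q$ slightly and translate it generically, obtaining $Q'\subset\operatorname{int}Q$. Write $G'$ for the face corresponding to a face $G$ of $Q$. The faces of $Q'$ are transverse to all the affine simplices above and to their faces, regarded as maps from standard simplices. For complementary dimensions, let $D\cdot G'$ be the intersection number modulo 2.

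When the dimensions add up to $p+1$,

$$
\partial D\cdot G'=D\cdot\partial G', \tag{5}
$$

where the right side is zero if $G'$ is a point. This holds because the preimage of $G'$ in each standard simplex is empty or is a segment, which has two endpoints.

Define $z'(S,G)=D_S\cdot G'$ for $|S|=\dim G+1$. If $U$ contains a facet label of $R$, then $D_U$ lies in $\partial R$ and misses $Q'$. Hence (4) and (5) give (1) for $z'$ when $U=\emptyset$, and give (2) when $U=S$.

If $|S|>c$, each simplex of $D_S$ lies in a flat of $\mathcal F_c(Z)$, as one sees by extending its flag downwards. Therefore $z'(S,G)=0$ in this case.

Finally, let $Q'\to Q$ along a sequence on which $z'$ is constant. If $z'(S,G)=1$, compactness shows that $G$ meets a simplex of $D_S$. That simplex lies in $\bigcap_{\delta\in S}\Theta^*_\delta$. Thus $z'$ is a certificate for $Q$ of order at most $c$. ∎

### B. Simplices That Avoid Flats

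Let $n=2^L$ be the smallest power of two with $n\ge16d^3$, and put $\gamma=1/(20L)$.

**Theorem 1.** There is a number $K=\exp(O(n\log^5d))$ with the following property. Let $1\le c\le p$, and let $\mathcal F$ be a finite family of flats of codimension at least $c$. Then every simplex $R\subset\mathbb R^p$ is a union of at most $K$ simplices, each of whose interiors meets at most $e^{-cn/(16d)}|\mathcal F|$ of the flats.

We first prove two lemmas. Enlarge the flats to have codimension exactly $c$, keeping multiplicities. Put $\hat\theta=(\theta,1)\in\mathbb R^d$, and let $\hat F$ be the linear span of $\{\hat\theta:\theta\in F\}$.

A *frame* is an invertible $d\times d$ matrix $T$. Put $u_T(\theta)=T\hat\theta/\|T\hat\theta\|$. Let $\Pi_{T,F}$ be the orthogonal projection onto $(T\hat F)^\perp$, which has rank $c$. The *score* of a list of frames $T_1,\dots,T_t$ is

$$
y(\theta,F)=\sum_{j=1}^t\|\Pi_{T_j,F}\,u_{T_j}(\theta)\|^2 .
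$$

A large score means that $\theta$ is far from $F$ in some frame. In both lemmas, $\mu$ is any probability measure on $R$ with bounded density, and $\nu$ is any probability measure on $\mathcal F$.

The first lemma makes the score nearly independent of $\theta$, at a controlled loss of measure.

**Lemma 3.** Let $y$ be the score of $t$ frames, let $\beta>0$ and $0<\varepsilon<1$, and put $I=t\log(dt)/(\gamma^2\beta)$. There are a set $X$ with $\mu(X)\ge(\varepsilon/4)^{I+1}$ and a function $\bar y:\mathcal F\to[0,t]$ such that, for each $\theta\in X$,

$$
|y(\theta,F)-\bar y(F)|\le\gamma(\bar y(F)+\beta) \tag{6}
$$

holds outside a set of flats of $\nu$-measure at most $\varepsilon$. The exceptional set may depend on $\theta$.

*Proof.* Let $u(\theta)\in\mathbb R^{dt}$ be the concatenation of the vectors $u_{T_j}(\theta)/\sqrt t$. Let $\Pi_F$ be the block diagonal projection with blocks $\Pi_{T_j,F}$. Then $\|u\|=1$ and $y=t\,u^{\mathsf T}\Pi_Fu$.

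We maintain a set $X$ and a symmetric matrix $M$, starting from $X=R$ and $M=0$. Put

$$
\bar y(F)=t\,\frac{\operatorname{tr}(\Pi_Fe^M)}{\operatorname{tr}e^M}.
$$

If the required property holds on at least half of $X$ by measure, keep that part and stop. Otherwise, averaging over $\nu$ gives a flat $F$ for which (6) fails, with a fixed sign of $y-\bar y$, on at least an $\varepsilon/4$ fraction of $X$. Keep that part and replace $M$ by $M+\lambda\Pi_F$, where $\lambda=\pm\gamma$ has that sign.

For a surviving point $\theta$, consider

$$
\Phi=\log\operatorname{tr}e^M-u^{\mathsf T}Mu .
$$

It is nonnegative and initially equals $\log(dt)$. The Golden–Thompson inequality states that $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric $A,B$. Since $e^{\lambda\Pi_F}=\mathrm{Id}+(e^\lambda-1)\Pi_F$ and $e^\lambda-1\le\lambda+\lambda^2$, an update changes $\Phi$ by at most

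$$
\frac{(\lambda+\lambda^2)\bar y-\lambda y}{t}=\frac{\gamma^2\bar y-\gamma|y-\bar y|}{t}<-\frac{\gamma^2\beta}{t}.
$$

There are consequently at most $I$ updates. ∎

**Lemma 4.** There are $n$ frames and a set $X$ with $\mu(X)\ge\exp(-O(n\log^5d))$ such that

$$
\mathbb E_{F\sim\nu}\,e^{-y(\theta,F)}\le e^{-cn/(8d)}\quad\text{for all }\theta\in X.
$$

*Proof.* Put $\sigma_\ell=\frac{c}{4d}\,2^\ell(1-10\gamma)^\ell$. We prove the following by induction on $\ell\le L$: for all $\mu$ and $\nu$, there are $2^\ell$ frames for which $\mathbb E_\nu e^{-y}\le e^{-\sigma_\ell}$ on a set of measure at least $e^{-b_\ell}$, where

$$
b_0=\log(2d),\qquad b_{\ell+1}=2b_\ell+O(2^\ell\log^4d). \tag{7}
$$

This suffices, since $(1-10\gamma)^L\ge1/2$ and $L=O(\log d)$.

*Base case.* Minimize $\mathbb E_\mu\log\|T\hat\theta\|$ subject to $\det T=1$. Bounded density makes $\mathbb E_\mu\log|v^{\mathsf T}\hat\theta|$ bounded below, uniformly over unit vectors $v$. Taking $v$ to be a leading right singular vector of $T$ shows that the objective is at least $\log\|T\|$ minus a constant. A minimizer therefore exists.

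Differentiating along $e^{tB}T$ for traceless $B$ gives $\mathbb E_\mu u_Tu_T^{\mathsf T}=\mathrm{Id}/d$. For this single frame, $\mathbb E_\mu\mathbb E_\nu y=c/d$ and $0\le y\le1$. Hence $\mathbb E_\nu y\ge c/(2d)$ on a set of measure at least $c/(2d)$. The inequality $e^{-y}\le1-y/2$ proves the base case.

*Inductive step.* Write

$$
\sigma=\sigma_\ell,\qquad t=2^\ell,\qquad\beta=\max\{1,\sigma\},\qquad\varepsilon=\tfrac12\gamma\sigma e^{-2\sigma}.
$$

Perform the following three operations, conditioning $\mu$ on the resulting set after each one.

1. Apply the induction hypothesis with $\nu$, obtaining a score $y$.
2. Apply Lemma 3 to $y$, obtaining $\bar y$.
3. Apply the induction hypothesis with the measure $\omega\nu/W$, obtaining a score $y'$. Here $W=\mathbb E_\nu\omega$ and

$$
\omega=\begin{cases}e^{-(1-\gamma)\bar y}&\text{if }\sigma\ge1,\\ e^{-(1+\gamma)\bar y-\gamma}&\text{if }\sigma<1.\end{cases}
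$$

The third operation is legitimate because $\omega$ does not depend on $\theta$.

Since $\sigma\ge1/(4d)$, we have $\log(4/\varepsilon)=O(\beta\log d)$. Since $\beta\le t$, we have $I\ge1$. The second operation thus costs $(I+1)\log(4/\varepsilon)=O(t\log^4d)$ in the logarithm of the measure, which proves (7).

The concatenated list has score $y+y'$. Fix a surviving $\theta$ and put $\varphi=\mathbb E_\nu e^{-y}$. We know that

$$
\varphi\le e^{-\sigma},\qquad\mathbb E_\nu[\omega e^{-y'}]\le We^{-\sigma},\qquad0<\omega\le1 .
$$

Suppose first that $\sigma\ge1$. Outside the exceptional set, (6) gives

$$
e^{-y}\le e^{\gamma\sigma}\omega,\qquad\omega\le e^{\gamma\sigma}e^{-(1-2\gamma)y}.
$$

Jensen's inequality yields $W\le e^{\gamma\sigma}\varphi^{1-2\gamma}+\varepsilon\le e^{-(1-3\gamma)\sigma}+\varepsilon$. Therefore

$$
\mathbb E_\nu e^{-y-y'}\le e^{\gamma\sigma}We^{-\sigma}+\varepsilon\le e^{-(2-4\gamma)\sigma}+2\varepsilon\le e^{-(2-5\gamma)\sigma}.
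$$

Suppose next that $\sigma<1$. If $\varphi\le e^{-2\sigma}$ there is nothing to prove, so we may assume $\varphi\ge e^{-2}$. Outside the exceptional set, (6) now gives

$$
e^{-3\gamma}e^{-(1+3\gamma)y}\le\omega\le e^{-y}.
$$

Jensen's inequality yields $W\ge e^{-3\gamma}\varphi^{1+3\gamma}-\varepsilon\ge(1-9\gamma)\varphi-\varepsilon$. Therefore

$$
\begin{aligned}
\mathbb E_\nu e^{-y-y'}&=\varphi-\mathbb E_\nu[e^{-y}(1-e^{-y'})]\\
&\le\varphi-W(1-e^{-\sigma})+\varepsilon\\
&\le\varphi e^{-\sigma}\bigl(1+9\gamma(e^\sigma-1)\bigr)+2\varepsilon\\
&\le e^{-2\sigma}(1+19\gamma\sigma).
\end{aligned}
$$

In both cases the bound is at most $e^{-(2-20\gamma)\sigma}=e^{-\sigma_{\ell+1}}$. ∎

*Proof of Theorem 1.* Let $\mathcal Q$ consist of the convex hulls of $p+1$ points of $R$ whose interiors meet at most $e^{-cn/(16d)}|\mathcal F|$ flats. Degenerate hulls are allowed. This family is compact, because meeting a given flat in the interior is an open condition on the $p+1$ points.

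*Step 1: every $\mu$ of bounded density gives measure at least $\alpha=\exp(-O(n\log^5d))$ to some member of $\mathcal Q$.* Apply Lemma 4 with uniform $\nu$. For each of its frames $T$, cut $R$ by the hyperplanes

$$
(T\hat\theta)_i=\frac jn\,(T\hat\theta)_{i'},\qquad i\ne i',\quad j=-n,\dots,n.
$$

There are $d^{O(1)}$ hyperplanes, so the cells have $d^{O(d)}$ vertices in total. Triangulating the cells without new vertices gives $d^{O(d^2)}$ simplices. One of them, $Q$, satisfies $\mu(Q\cap X)\ge\alpha$. Choose $\theta\in X\cap\operatorname{int}Q$.

Suppose that $F$ contains a point $\theta'\in\operatorname{int}Q$. In each frame, $T\hat\theta$ and $T\hat\theta'$ attain their largest absolute coordinate at the same index. Divide each vector by that coordinate. The resulting vectors have norm at least one and differ by at most $1/n$ in each entry. The second lies in $T\hat F$, so $\|\Pi_{T,F}u_T(\theta)\|^2\le d/n^2$.

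It follows that $y(\theta,F)\le1$. By Markov's inequality, the fraction of such flats is at most $e^{1-cn/(8d)}\le e^{-cn/(16d)}$. Thus $Q\in\mathcal Q$.

*Step 2: every finite set $Y\subset R$ is covered by $K$ members of $\mathcal Q$.* Step 1 extends to probability measures on $Y$: spread each atom uniformly over a shrinking neighborhood in $R$ and take a convergent subsequence in $\mathcal Q$. The members of $\mathcal Q$ have finitely many traces on $Y$. The minimax theorem therefore gives a finitely supported distribution on $\mathcal Q$ that covers each point of $Y$ with probability at least $\alpha$.

The $\varepsilon$-net theorem [16] states that a set system of VC dimension $v$, equipped with a probability measure, has $O((v/\alpha)\log(2v/\alpha))$ elements that together meet every set of measure at least $\alpha$. Apply it to the sets $\{Q\in\mathcal Q:\theta\in Q\}$, $\theta\in Y$.

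Membership in $t$ given hulls is determined by the signs of at most $t2^{d+1}$ affine functions. These have at most $(t2^{d+2}+1)^p$ sign patterns, so $v=O(d^2)$. We obtain a cover of $Y$ of size $K=\exp(O(n\log^5d))$, independently of $Y$.

*Step 3: passage to $R$.* Let $Y$ increase to a countable dense subset of $R$. By compactness, the covers have a subsequential limit, and this limit covers $R$. Degenerate members can be discarded, since the union of the others is closed and dense in $R$. ∎

The covering and incidence conditions in Theorem 1 are first-order statements about the vertices of $K$ simplices. Such simplices can therefore be computed by real quantifier elimination.

### C. The Algorithm

We assume exact arithmetic and exact solution of convex feasibility problems. An open leaf stores a simplex, a target order, and the flats that remain to be avoided.

**Algorithm 1.**

1. Create an open leaf $(R,d,\emptyset)$ for each initial simplex $R$.
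2. While there is an open leaf $(R,s,\mathcal F)$, apply the relevant rule.
   - **Split.** If $\mathcal F\ne\emptyset$, cover $R$ using Theorem 1 with $c=s$. Each simplex $Q$ of the cover becomes an open child $(Q,s,\{F\in\mathcal F:F\cap\operatorname{int}Q\ne\emptyset\})$.
   - **Certify.** If $\mathcal F=\emptyset$, seek a certificate $Z$ for $R$ of order at most $s$. If there is none, stop and report failure. If $s=1$, close the leaf with the commutation from Lemma 1(b). Otherwise put $c=\lceil s/2\rceil$ and replace the data of the leaf by $(R,c,\mathcal F_c(Z))$.

## IV. Properties

### A. Convergence

**Theorem 2.** Algorithm 1 always terminates. Its leaves form a feasible cover if Assumption 1 holds, and it reports failure otherwise. The depth below the initial simplices satisfies

$$
\tau\le\lceil\log_2d\rceil\left(2+\frac{32d\log k}{n}\right). \tag{8}
$$

*Proof.* Along any branch, the target order is halved at most $\lceil\log_2d\rceil$ times. After a change from $s$ to $c=\lceil s/2\rceil$, there are at most $(2d)^dk^s$ flats by (3). Each split multiplies their number by at most $e^{-cn/(16d)}$. They are all gone after at most

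$$
1+\frac{16d}{cn}\bigl(s\log k+d\log(2d)\bigr)\le2+\frac{32d\log k}{n}
$$

splits. Here we used $s\le2c$, $\log(2d)\le d$ and $n\ge16d^3$. This proves (8) and termination.

Once the flats are gone, Lemma 2 supplies a certificate of the target order. Failure is thus possible only at the first certification of an initial simplex. Under Assumption 1, Lemma 1(a) excludes it.

If there is no failure, the children of each node cover it and each leaf lies in its assigned feasible set. The leaves then form a feasible cover, which in turn implies Assumption 1. ∎

For $\Delta=\{0,1\}^m$, with closed feasible sets or positive overlap, failure therefore occurs exactly when $\Theta\not\subseteq\Theta^*$.

### B. Complexity

**Theorem 3.** The leaf count and the iteration count of Algorithm 1 are both at most

$$
\eta_{\mathrm o}\,\exp\bigl(O(d^3\log^6d)\bigr)\;k^{O(d\log^6d)}.
$$

With $2^{\operatorname{poly}(p)}$ stored numbers per node, a feasible commutation for any $\theta\in\Theta$ is found in

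$$
O(\eta_{\mathrm o}p^2)+\operatorname{poly}(p)\,(1+\log k)
$$

arithmetic operations and comparisons. Neither bound depends on the overlap, the number of continuous variables, or the number of constraints.

*Proof.* There are at most $\eta_{\mathrm o}K^\tau$ leaves, and (8) gives

$$
\tau\log K=O(n\log^6d)+O(d\log^6d)\log k .
$$

There are at most $2\eta_{\mathrm o}K^\tau$ nodes, and each is processed at most $d+1$ times. Since $n<32d^3$, the first bound follows.

A query starts by testing the initial simplices, at cost $O(p^2)$ each. At every later step it must find a child that contains $\theta$. Such a child is determined by the signs of the at most $Kd$ barycentric coordinate functions of the children.

The signs of any $H\ge2$ affine functions on $\mathbb R^p$ can be determined by a deterministic decision tree of depth $\operatorname{poly}(p)\log H$, each of whose tests is the sign of an affine function [12], [17]. Since $\log K$ is polynomial in $p$, this auxiliary tree has polynomial depth and size $2^{\operatorname{poly}(p)}$. Store one at each node and apply (8). ∎

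For $k=2^m$, the query time is polynomial in $p$ and linear in $m$. Trying subsets $\Delta$ in order of size gives the same tree and query bounds with $k$ equal to the least number of commutations in any feasible cover.

## V. Illustrative Example

We now show that the exponent of $k$ cannot be smaller than $p$. The example uses a grid of slabs, a familiar way to create many holes in a union of convex sets (compare [8]). We space the slabs unevenly, so that each hole forces a vertex.

**Theorem 4.** For all $p,N\ge1$, there are a cube $\Theta$ and a second-order cone instance of (P$_\theta$), feasible throughout $\Theta$ and having $k=2pN+1$ feasible sets, for which every feasible cover has at least $N^p/(p+1)$ simplices. The instance can be chosen to have positive overlap.

*Proof.* Put $B=2pN^2$, $\Theta=[B^2,(B+N)^2]^p$ and $t_j=\sqrt{\theta_j}$. The affine function

$$
\ell(\theta)=\sum_j\frac{\theta_j+B^2}{2B}=\sum_jt_j+\sum_j\frac{(t_j-B)^2}{2B}
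$$

lies between $\sum_jt_j$ and $\sum_jt_j+1/4$ on $\Theta$. Take the following subsets of $\Theta$ as feasible sets:

- the slabs $a+\frac1{4p}\le t_j\le a+1$, for $1\le j\le p$ and integers $B-1\le a\le B+N-1$;
- the sets $E_b=\{\sum_jt_j\ge b,\ \ell(\theta)\le b+\frac12\}$, for integers $pB\le b\le p(B+N-1)$.

There are $2pN+1$ sets. Each is described by the constraints $x_j^2\le\theta_j$ and two linear inequalities in $(\theta,x)$, whose coefficients are selected by $\delta$. Surplus binary codes repeat one of the sets.

The slabs leave uncovered exactly the $N^p$ open boxes

$$
a_j<t_j<a_j+\tfrac1{4p}\quad(j=1,\dots,p),\qquad a\in\{B,\dots,B+N-1\}^p.
$$

Put $b=\sum_ja_j$. On box $a$ we have $b<\sum_jt_j<b+1/4$. The box thus lies in $E_b$ and meets no other $E_{b'}$. In particular, the feasible sets cover $\Theta$.

In a feasible cover, some simplex contains points of box $a$ arbitrarily close to the corner $(a_1^2,\dots,a_p^2)$. This simplex contains the corner and lies in $E_b$. By strict concavity of $\sum_j\sqrt{\theta_j}$, the corner is an extreme point of $E_b$, so it is a vertex of the simplex. The cover therefore has at least $N^p$ distinct vertices. The argument applies equally to degenerate simplices.

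Finally, enlarge every feasible set by a ball of radius $\rho$. This preserves second-order cone representability and gives overlap at least $\rho$. Suppose that fewer than $N^p/(p+1)$ simplices sufficed for arbitrarily small $\rho$. A subsequence with constant commutations and convergent vertices would give such a cover for $\rho=0$, a contradiction. ∎

If no search structure is required, the exponent $p$ is exact. Definition 2 imposes $\binom{k+d}{p}$ linear equations modulo 2, so some certificate has at most that many members. Equations (4) and (5) with $U=\emptyset$ show that the simplices of the chains $D_{\{\delta\}}$ cover almost every point of $R$. Hence their nondegenerate members cover all of $R$. For fixed $p$ there are $O(k^p)$ of them. Theorem 3 shows that logarithmic query time costs at most a polylogarithmic factor in this exponent.

## VI. Future Work

We do not know whether the factor $\log^6d$ can be removed, or whether the bound holds when siblings must have disjoint interiors. The result is asymptotic: the constants are large, and quantifier elimination is not a practical way to split a cell. An efficient and numerically stable construction for Theorem 1 would be needed for an implementation. When $k$ is very large and the overlap is generous, uniform subdivision to diameter $\kappa$ remains preferable.

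## VII. Conclusion

A feasible commutation map can be stored in a quickly searchable tree of simplices whenever any finite simplicial representation exists. The size of the tree is bounded in terms of the initial triangulation, the parameter dimension and the number of commutations, with no dependence on the overlap. The best possible exponent of the number of commutations lies between $p$ and $O(p\log^6(p+1))$.
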